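# A Short Proof of Convergence for Subsampled Leave-One-Out Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnusson, Andersen, Jonasson and Vehtari (2020) showed that Bayesian leave-one-out cross-validation (LOO) can be estimated consistently from cheap surrogates and a subsample of fixed size. Their proof treats the surrogates one at a time and relies on the Bernstein–von Mises theorem. We obtain all cases together from one chain of three inequalities and a variance bound, and we replace the Bernstein–von Mises theorem by the law of large numbers. For the second-order Taylor surrogate we assume that the Hessian is square integrable. An example shows that the published statement of this case is false without such a condition.

## 1 INTRODUCTION

Bayesian models are commonly compared by their expected log predictive density (elpd) on new data. Cross-validation estimates this quantity, but becomes expensive as the data grow. This paper concerns the theorem that justifies doing the expensive computation for only a few observations.

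### 1.1 Leave-one-out cross-validation

Let $\Pi$ be the posterior given $y=(y_1,\dots,y_n)$, and let $\Pi_{-i}$ be the posterior given the data $y_{-i}$ that remain when $y_i$ is deleted. The quantities to be estimated are

$$
\pi_i=\log p(y_i|y_{-i})=\log\int p(y_i|\theta)\,\Pi_{-i}(d\theta),
\qquad
\overline{\mathrm{elpd}}_{\rm loo}=\frac1n\sum_{i=1}^n\pi_i .
$$

### 1.2 Approximating LOO

The simplest surrogates for $\pi_i$ are the log likelihood at a point estimate and $\log p(y_i|y)=\log\int p(y_i|\theta)\,\Pi(d\theta)$. The widely applicable information criterion (WAIC; Watanabe, 2010) subtracts a penalty $V_i$ from the latter. Magnusson et al. (2020) approximate this penalty by $Q_i$ or by $Q_i+\frac12T_i$. The three terms are

$$
V_i=\operatorname{Var}_{\theta\sim\Pi}\log p(y_i|\theta),\qquad
Q_i=g_i^{T}\Sigma g_i,\qquad
T_i=\operatorname{tr}(H_i\Sigma H_i\Sigma).
$$

Here $\Sigma$ is the covariance matrix of $\Pi$, and $g_i$ and $H_i$ are the gradient and the (symmetric) Hessian of $\log p(y_i|\cdot)$ at a fixed parameter value $\hat\theta$. These derivatives need exist only when they are used.

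Importance sampling (Gelfand, 1996) gives surrogates of the form

$$
\log\sum_{s=1}^S w_{is}\,p(y_i|\theta_s),\qquad w_{is}\ge0,\quad \sum_s w_{is}=1, \tag{1}
$$

where each $\theta_s$ is drawn from $\Pi$ or from an approximation $q$ of it. Truncation (Ionides, 2008) and Pareto smoothing (Vehtari et al., 2024) change only the weights.

### 1.3 LOO for Large Data

Magnusson et al. (2019) used surrogates to set subsampling probabilities. Magnusson et al. (2020), cited below as MAJV, use them in the difference estimator. Their main result, Propositions 2 and 3 of that paper, is that the surrogates and the estimator converge in mean, with the subsample size and $S$ held fixed.

Their proof extends that of the 2019 paper, and we know of no other. It bounds the positive and negative parts of a log ratio separately, repeats the argument for each surrogate, and obtains posterior consistency from the Bernstein–von Mises theorem.

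Two related results have different conclusions. Watanabe (2010) compares the averaged WAIC and LOO much more precisely, under analyticity assumptions. Montcho and Filippone (2026) bound the Hellinger distance between the full and LOO predictive distributions, which does not control the realized log score.

### 1.4 Contributions and Limitations

We regard $\pi_i$ and the unpenalized surrogates as averages over different probability measures, and prove one deterministic two-sided bound for all measures. A single passage to the limit then covers every surrogate, penalties included. Posterior consistency is proved directly, and three of the six original assumptions are not used.

From Magnusson et al. (2019, 2020) we keep the comparison with the true log likelihood, the use of $\log(1+t)\le t$, the bound on importance weights by one, and the argument for Proposition 1. The consistency argument is the classical one of Wald (1949), applied to posteriors as in Walker (1969).

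Two of the published cases need correction. The second-order surrogate needs a moment condition, which is necessary and sufficient when the Lipschitz constant of the log likelihood is bounded (Section 3). One further surrogate, listed only in the supplement of MAJV, must be read as a conditional expectation (Section 2.4). All other cases are proved with no added assumption. We do not revisit their separate proposition on unbiasedness.

## 2 CONVERGENCE OF SUBSAMPLED LOO

The observations are independent with density $p(\cdot|\theta_0)$. The parameter space $\Theta\subset\mathbb R^d$ is open and bounded, has diameter $D$, contains $\theta_0$ and carries a prior density. Expectations are over the data, the draws and the subsample, with $\theta_0$ fixed as in the proofs of MAJV. Averaging over $\theta_0$ is treated in the supplement. For matrices, $\|\cdot\|$ is the Frobenius norm.

### 2.1 The Difference Estimator

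Draw indices $J_1,\dots,J_m$ uniformly from $\{1,\dots,n\}$, with or without replacement, independently of everything else. Given surrogates $\tilde\pi_i$, the difference estimator is

$$
\hat e=\frac1n\sum_{i=1}^n\tilde\pi_i+\frac1m\sum_{k=1}^m(\pi_{J_k}-\tilde\pi_{J_k}).
$$

**Definition 1.** The surrogate $\tilde\pi_i$ *converges in mean* if $\max_{i\le n}\mathbb E|\tilde\pi_i-\pi_i|\to0$ as $n\to\infty$.

MAJV treat this expectation as independent of $i$ and so omit the maximum.

**Proposition 1** (MAJV, Proposition 2). *If $\tilde\pi_i$ converges in mean, then $\mathbb E|\hat e-\overline{\mathrm{elpd}}_{\rm loo}|\to0$ for any subsample size $m\ge1$.*

*Proof.* All proofs are given in full in the supplement below.

### 2.2 Surrogates as Averages

For a probability measure $\mu$ on $\Theta$, put

$$
A_i(\mu)=\log\int p(y_i|\theta)\,\mu(d\theta),\qquad
B_i(\mu)=\int\log p(y_i|\theta)\,\mu(d\theta).
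$$

Thus $\pi_i=A_i(\Pi_{-i})$, a plug-in surrogate is $A_i$ of a point mass, and (1) is $A_i$ of a weighted empirical measure. The only feature of $\mu$ that will matter is its *radius*

$$
\rho(\mu)=\int\|\theta-\theta_0\|\,\mu(d\theta)\in[0,D].
$$

**Definition 2.** A random probability measure $\mu=\mu_n$ on $\Theta$ is *consistent* if, for each $\varepsilon>0$, its mass on $F_\varepsilon=\{\theta:\|\theta-\theta_0\|\ge\varepsilon\}$ tends to zero in probability. An estimator is consistent if its point mass is.

Since $\varepsilon\mu(F_\varepsilon)\le\rho(\mu)\le\varepsilon+D\mu(F_\varepsilon)$, consistency is equivalent to $\mathbb E\rho(\mu)\to0$.

### 2.3 Summary of Approach

1. Both $A_i(\mu)$ and $B_i(\mu)$ lie within a multiple of $\rho(\mu)$ of $\log p(y_i|\theta_0)$.
2. Each penalty is at most a multiple of $\rho(\Pi)$.
3. The multipliers are integrable functions of $y_i$ alone, and the radii are bounded and tend to zero. Their products therefore tend to zero in mean.

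### 2.4 Asymptotic Properties

The assumptions of MAJV, numbered as in their main text, are the following.

- (i) For some $C\ge0$ with $\mathbb E\,C(y_1)^2<\infty$ and all $x,\theta,\theta'$,
$$|p(x|\theta)-p(x|\theta')|\le C(x)\,p(x|\theta')\,\|\theta-\theta'\|.$$
- (ii) The likelihood is strictly positive.
- (iii) The likelihood is bounded.
- (iv) Each $p(\cdot|\theta)$ has finite entropy.
- (v) The conditions of the Bernstein–von Mises theorem of Walker (1969) hold.
- (vi) The posterior density is positive on $\Theta$.

**Proposition 2** (MAJV, Proposition 3). *Assume (i), (ii) and (v). Fix $S$, and let $q$ be a consistent approximate posterior, possibly $\Pi$ itself. Let $b_i$ be one of the following:*

- *(a) $\log p(y_i|y)$;*
- *(b) $\mathbb E[\log p(y_i|y)\mid y_i]$;*
- *(c) $\int\log p(y_i|\theta)\,q(d\theta)$;*
- *(d) $\log p(y_i|\bar\theta_q)$, where $\bar\theta_q\in\Theta$ is the mean of $q$;*
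- *(e) $\log p(y_i|\hat\theta_q)$, where the mode $\hat\theta_q$ of $q$ is consistent;*
- *(f) the estimate (1), with draws from $q$ and arbitrary weights.*

*Then*

$$
\tilde\pi_i=b_i+\alpha V_i+\beta Q_i+\gamma T_i \tag{2}
$$

*converges in mean for all constants $\alpha,\beta,\gamma$, provided that $\mathbb E\|H_1\|^2<\infty$ when $\gamma\ne0$. Without this proviso, $\tilde\pi_i-\pi_i\to0$ in probability.*

The five surrogates in the main text of MAJV are (e), (f), and (a) with $V_i$, $-Q_i$ or $-Q_i-\frac12T_i$ added. Formula (2) also contains the longer list in their supplement, and WAIC with its usual sign. The draws in (f) may be dependent, and each weight may depend on all of them.

*Remark.* MAJV write (b) as $\mathbb E_y[\log p(y_i|y)]$. If $y_i$ is integrated out too, this is a nonrandom number. Our proof shows that $\pi_i-\log p(y_i|\theta_0)\to0$ in mean, so a nonrandom surrogate can converge only if $\log p(y_1|\theta_0)$ is almost surely constant. We therefore hold $y_i$ fixed.

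## 3 THE HESSIAN CONDITION

MAJV deduce convergence of the second-order surrogate from $\Sigma\to0$. This gives convergence in probability, but their assumptions do not make $T_i$ integrable.

**Proposition 3.** *In the setting of Proposition 2, suppose that $C$ is bounded, $\gamma\neq0$ and $\mathbb E\|H_1\|^2=\infty$. Then $\mathbb E|\tilde\pi_i-\pi_i|=\infty$ for every $n$. This occurs at $\hat\theta=0$ in the model*

$$
p(x|\theta)=\frac12+\frac{\operatorname{sgn}x}{16}\Big(2\theta+\sqrt{\theta^2+|x|}\Big),\qquad 0<|x|<1, \tag{3}
$$

*with the uniform prior on $\Theta=(-1,1)$, which satisfies (i)–(vi) for every $\theta_0$.*

For bounded $C$, the proviso in Proposition 2 thus excludes only cases in which the conclusion is false. We do not claim that it is necessary for every model with unbounded $C$. Proposition 3 plays no part in the convergence proof.

## 4 Conclusions

Convergence of subsampled LOO follows from a Lipschitz log likelihood and concentration of the measures over which it is averaged. To justify a new surrogate of the form $A_i(\mu)$ or $B_i(\mu)$, it is enough to check that $\mathbb E\rho(\mu)\to0$. Like the original result, this concerns the mean elpd. Controlling the total elpd, or explaining why penalties help in finite samples, requires finer estimates.

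## SUPPLEMENTARY MATERIAL

## Proofs

### Proof of Proposition 1

With $e_i=\pi_i-\tilde\pi_i$,

$$
\hat e-\overline{\mathrm{elpd}}_{\rm loo}=\frac1m\sum_{k=1}^m e_{J_k}-\frac1n\sum_{i=1}^n e_i .
$$

The indices are independent of the $e_i$, so the expected absolute value is at most $2\max_i\mathbb E|e_i|$. ∎

### Proof of Proposition 2

Write $C_i=C(y_i)$ and $\ell_i(\theta)=\log p(y_i|\theta)-\log p(y_i|\theta_0)$. By (i) and (ii),

$$
e^{\ell_i(\theta)-\ell_i(\theta')}\le1+C_i\|\theta-\theta'\|. \tag{4}
$$

Since $\log(1+t)\le t$, the function $\ell_i$ is $C_i$-Lipschitz. It vanishes at $\theta_0$. We use (v) only for the consistency of $\Pi$, which is proved in Lemma 4 below.

**Step 1: the averages.** For every probability measure $\mu$ on $\Theta$,

$$
-C_i\,\rho(\mu)\;\le\;\int\ell_i\,d\mu\;\le\;\log\int e^{\ell_i}\,d\mu\;\le\;C_i\,\rho(\mu). \tag{5}
$$

The first inequality is the Lipschitz bound and the second is Jensen's. For the third, integrate (4) with $\theta'=\theta_0$ and take logarithms.

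The middle terms of (5) are $B_i(\mu)$ and $A_i(\mu)$, less $\log p(y_i|\theta_0)$. Since (5) holds for every $\mu$, it also holds when $\mu$ depends on the data and the draws. Apply it as follows.

| Quantity | Form | Measure $\mu$ | Why $\mathbb E\rho(\mu)\to0$, uniformly in $i$ |
|---|---|---|---|
| $\pi_i$ | $A_i$ | $\Pi_{-i}$ | it is the posterior from $n-1$ observations |
| (a) | $A_i$ | $\Pi$ | consistency of $\Pi$ |
| (c) | $B_i$ | $q$ | consistency of $q$ |
| (d) | $A_i$ | $\delta_{\bar\theta_q}$ | $\rho(\mu)\le\rho(q)$ by convexity |
| (e) | $A_i$ | $\delta_{\hat\theta_q}$ | consistency of $\hat\theta_q$ |
| (f) | $A_i$ | $\sum_s w_{is}\delta_{\theta_s}$ | $w_{is}\le1$ gives $\mathbb E\rho(\mu)\le S\,\mathbb E\rho(q)$ |

With $R_i=\rho(\mu)$ for the row of $b_i$, we get

$$
|b_i-\log p(y_i|\theta_0)|\le C_iR_i,\qquad
|\pi_i-\log p(y_i|\theta_0)|\le C_i\,\rho(\Pi_{-i}). \tag{6}
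$$

Conditioning case (a) on $y_i$ gives (6) for case (b), with $R_i=\mathbb E[\rho(\Pi)\mid y_i]$.

**Step 2: the penalties.** Let $v=\int\|\theta-\theta_0\|^2\,\Pi(d\theta)$, so that $\operatorname{tr}\Sigma\le v\le D\rho(\Pi)\le D^2$. The Lipschitz bound gives

$$
0\le V_i\le\int\ell_i^2\,d\Pi\le C_i^2v,\qquad
0\le Q_i\le\|g_i\|^2\operatorname{tr}\Sigma\le C_i^2v.
$$

In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_j\in[0,v]$,

$$
0\le T_i=\sum_{j,k}\lambda_j\lambda_k(H_i)_{jk}^2\le\|H_i\|^2v^2. \tag{7}
$$

**Step 3: the limit.** Steps 1 and 2 give $|\tilde\pi_i-\pi_i|\le G_iZ_i$, where

$$
G_i=C_i+(|\alpha|+|\beta|)DC_i^2+|\gamma|D^3\|H_i\|^2,\qquad
Z_i=R_i+\rho(\Pi_{-i})+\rho(\Pi).
$$

Here $0\le Z_i\le3D$ and $\max_i\mathbb EZ_i\to0$, while the law of $G_i$ depends on neither $i$ nor $n$. Hence $G_iZ_i\to0$ in probability. Under the proviso, $G_1$ is integrable, and for every $K>0$,

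$$
\max_i\mathbb E[G_iZ_i]\le K\max_i\mathbb EZ_i+3D\,\mathbb E\big[G_1\mathbf 1\{G_1>K\}\big].
$$

Let $n\to\infty$ and then $K\to\infty$. ∎

It remains to justify the consistency of $\Pi$. It follows from the Bernstein–von Mises theorem under (v), which is how MAJV obtain it, but much less is needed. Walker's conditions require identifiability on a closed parameter set, here $\overline\Theta$, and a prior density that is continuous and positive at $\theta_0$ (see also Bariletto et al., 2025, Section 3). These two requirements suffice.

Each $\ell_i$ extends to a $C_i$-Lipschitz function on $\overline\Theta$. The corresponding $p(\cdot|\theta)$ are densities, by (4) and dominated convergence.

**Lemma 4.** *Assume (i) and (ii). Suppose that every neighbourhood of $\theta_0$ has positive prior mass, and that no other point of $\overline\Theta$ gives the same distribution as $\theta_0$. Then $\Pi$ is consistent.*

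*Proof.* The function $f=\mathbb E\ell_1$ is Lipschitz and is minus a Kullback–Leibler divergence. It is therefore zero at $\theta_0$ and negative elsewhere on the compact set $\overline\Theta$.

Let $f_n=n^{-1}\sum_i\ell_i$. By the strong law of large numbers, almost surely $f_n\to f$ on a countable dense set and the Lipschitz constants $n^{-1}\sum_iC_i$ stay bounded. Hence $f_n\to f$ uniformly.

Given $\varepsilon>0$, choose $\eta>0$ with $f\le-4\eta$ on $F_\varepsilon$. The set $\{f>-\eta\}$ has prior mass $u>0$. Once $\sup|f_n-f|\le\eta$,

$$
\Pi(F_\varepsilon)=\frac{\int_{F_\varepsilon}e^{nf_n(\theta)}p(\theta)\,d\theta}{\int_\Theta e^{nf_n(\theta)}p(\theta)\,d\theta}
\le\frac{e^{-3n\eta}}{u\,e^{-2n\eta}}\longrightarrow0. \qquad ∎
$$

**Remark.** Suppose instead that all expectations, including those in the moment conditions, also average over $\theta_0$ drawn from the prior. Steps 1–3 are unchanged. The consistent estimator $\hat\theta_q$ assumed by MAJV then makes (v) and Lemma 4 unnecessary. Given $y$, a posterior draw $\theta$ has the same law as $\theta_0$, so

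$$
\mathbb E\rho(\Pi)=\mathbb E\|\theta-\theta_0\|\le2\,\mathbb E\|\hat\theta_q-\theta_0\|\to0 .
$$

This is a standard observation, in the spirit of Doob (1949).

### Proof of Proposition 3

Let $C\le c$ and $\kappa=1/(1+cD)$. By (4), $p(y_i|\theta)\ge\kappa\,p(y_i|\theta')$ for all $\theta,\theta'$. Integrating over $\theta'\sim\Pi_{-i}$ gives

$$
\frac{d\Pi}{d\Pi_{-i}}(\theta)=\frac{p(y_i|\theta)}{p(y_i|y_{-i})}\ge\kappa .
$$

A variance is the least mean square deviation from a constant. Hence $\Sigma\succeq\kappa\Sigma_{-i}$, where $\Sigma_{-i}$ is the covariance matrix of $\Pi_{-i}$. The smallest eigenvalue $\lambda$ of $\Sigma_{-i}$ is positive, because $\Pi_{-i}$ has a density, and it is independent of $y_i$. The identity in (7) now yields

$$
\mathbb ET_i\ge\kappa^2\,\mathbb E[\lambda^2]\;\mathbb E\|H_i\|^2=\infty .
$$

By Step 3 with $\gamma=0$, the variable $\tilde\pi_i-\gamma T_i-\pi_i$ is integrable. This proves the first claim.

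In (3) the second term is odd in $x$, so $p(\cdot|\theta)$ integrates to one. For $|\theta|\le1$,

$$
\frac14<p<\frac34,\qquad
\frac1{16}\le\operatorname{sgn}(x)\,\partial_\theta p\le\frac3{16},\qquad
|\partial^2_\theta p|=\frac{|x|}{16(\theta^2+|x|)^{3/2}}\le\frac1{16\sqrt{|x|}} .
$$

Thus (i) holds with $C=1$, and (ii), (iii), (iv) and (vi) are immediate. Walker's conditions hold on $[-1,1]$ for the following reasons.

- The support does not depend on $\theta$, and the prior density is constant.
- The model is identifiable, since $p(x|\theta)$ is strictly monotone in $\theta$ for every $x$.
- The log likelihood is Lipschitz and smooth in $\theta$, with finite positive Fisher information.
- Both $\partial_\theta p$ and $\partial_\theta^2p$ are integrable and odd in $x$, so they integrate to zero.
- We have $|\partial_\theta^2\log p|\le1+|x|^{-1/2}/4$, which is integrable. By dominated convergence, the oscillation of $\partial_\theta^2\log p$ over shrinking neighbourhoods of $\theta_0$ tends to zero in mean.

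For $q$ one may take the normal law with variance $1/n$ centred at the posterior mean and conditioned on $\Theta$. Both it and its mode are consistent by Lemma 4.

Finally, at $\hat\theta=0$,

$$
|H_1|=\left|\frac{\partial_\theta^2p}{p}-\Big(\frac{\partial_\theta p}{p}\Big)^2\right|\ge\frac1{12\sqrt{|y_1|}}-1 .
$$

The density of $y_1$ exceeds $1/4$ and $\int_0^1dx/x=\infty$, so $\mathbb EH_1^2=\infty$. ∎
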